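# An Optimal One-Pass Algorithm for Remote-Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

The *remote-clique* problem asks for $k$ points of an $n$-point metric space with the largest sum of pairwise distances. The greedy algorithm is a 2-approximation, but it scans the input once for each point that it selects. We show that one scan is enough. For every fixed $\varepsilon>0$, we give a deterministic $(2+\varepsilon)$-approximation that reads the points once, in any order, holds $O(k)$ of them, and runs in $O(kn)$ time. The hidden constants are polynomial in $1/\varepsilon$, with a very large exponent. In the distance-oracle model, where only distances between points in memory can be evaluated, the ratio is optimal: any smaller constant than 2 requires holding $\Omega(n/k)$ points. In the same model, under a matroid constraint of rank $k$, the threshold for memory independent of $n$ is exactly 3. Our algorithm for that case uses memory exponential in $k$.

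**Keywords:** approximation algorithms, data streams, dispersion, remote-clique

## 1 Introduction

### Motivation

Birnbaum and Goldman [4] studied remote-clique as a way to choose $k$ dissimilar servers for replication. They proved that the greedy algorithm, which repeatedly adds the vertex with the largest total distance to those already chosen, is a 2-approximation with running time $O(kn)$. They asked whether the factor 2 can be improved, and under standard hypotheses it cannot be improved in polynomial time [1, 6, 12].

The problem has since become a common model for summarizing large data sets. In that setting the candidates often arrive as a stream, and a candidate that is not kept is lost. The greedy algorithm cannot work this way, because a vertex that is useless in one round may be the best choice in the next. We ask how much is lost by seeing each vertex only once.

### Related Work

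Ravi, Rosenkrantz, and Tayi [18] proved a ratio of 4 for the greedy algorithm, and Hassin, Rubinstein, and Tamir [14] reached 2 by a different method. Borodin et al. [6] reproved the bound of [4] without linear programs and obtained the ratio 2 under matroid constraints. A smaller constant is ruled out by the planted clique hypothesis [6] and by the exponential time hypothesis [1, 12].

For streams in general metrics, the composable core-sets of Indyk et al. [15] give a constant ratio with $O(\sqrt{kn})$ stored vertices. Aghamolaei, Farhadi, and Zarrabi-Zadeh [2] reduced the loss of the core-set to $6+\varepsilon$, before the further loss from solving the problem on it. Borassi et al. [5] gave constant-factor algorithms that also handle sliding windows.

Ceccarello et al. [8] obtained the ratio $2+\varepsilon$ for metrics of doubling dimension $D$, using $O(1/\varepsilon)^Dk^2$ stored vertices. In a general metric, $D$ can be of order $\log n$. We know of no earlier one-pass algorithm with sublinear memory whose ratio approaches 2 for all $k$, all metrics, and all arrival orders. Core-sets for constrained versions appear in [7, 16].

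### Our Result

We give a deterministic one-pass $(2+\varepsilon)$-approximation that uses $k\varepsilon^{-O(1)}$ space and $kn\varepsilon^{-O(1)}$ time (Theorem 7). It needs no knowledge of $n$ or of the range of the distances, and it can report a solution after any prefix of the stream.

In the distance-oracle model, the ratio $2-\varepsilon$ requires $\Omega(\varepsilon^2n/k)$ stored vertices when $n\ge2k$, even with randomization and unlimited time (Theorem 11). If the solution must be a base of a matroid, the ratio $3+\varepsilon$ is achievable with $(k/\varepsilon)^{O(k)}$ stored vertices, while $3-\varepsilon$ requires $\Omega(\varepsilon(n-k))$ (Theorem 12).

### Our Technique

Let $OPT$ be the optimal average edge weight, and let $\tau$ be the best average that the algorithm finds. It is natural to give each discarded vertex a stored substitute within distance about $\tau$. Replacing both ends of an optimal edge then loses $2\tau$, which suggests the ratio 3.

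The arrival order lets us pay for only one end. When the later end arrives, the substitute for the earlier end is already in memory. We can therefore require the new substitute to be as far from the old substitutes as the vertex it replaces. This yields an average of $OPT-\tau$, and $\max(\tau,OPT-\tau)\ge OPT/2$.

The algorithm does not know which substitutes will be needed, so it keeps a tree of possibilities. Replacing the optimal vertices in blocks of geometrically decreasing size gives the tree depth $O(\log(1/\varepsilon))$. To make its size polynomial, we let each node work at its own precision. A choice among many branches will always come with a large gain in a potential function, and this gain pays for coarser precision in the child.

We use several standard tools: Frank–Wolfe steps [11], merging by a counter [3], and parallel guesses of the distance scale [17].

### Organization

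Section 2 gives the model and two basic lemmas. Section 3 presents the algorithm and bounds its resources. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats matroids, and Section 7 lists open questions.

## 2 Preliminaries

### Problem Definition

Let $V$ be a set of $n$ vertices with symmetric nonnegative weights $w$ that satisfy the triangle inequality and $w(v,v)=0$. Let $2\le k\le n$ and $N=\binom k2$. We seek a $k$-subset with maximum average edge weight, and we call this maximum $OPT$.

A *one-pass algorithm* knows $k$ and receives the vertices in an arbitrary order. It learns about them only by evaluating $w$ on vertices that it currently holds, including the arriving one. It cannot recover a dropped vertex, and it must output vertices that it holds. This is the usual distance-oracle model (see, for example, [10]). An evaluation or an arithmetic operation takes unit time.

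### Notation

- A *distribution* is a probability vector on $V$. We identify a vertex with its point mass and extend $w$ bilinearly to all real vectors. The triangle inequality holds for distributions, although $w(\mu,\mu)$ may be positive.
- A *plan* is a multiset of distributions. In particular, a set of vertices is a plan. We write $\oplus$ for multiset union and $\mu^s$ for $s$ copies of $\mu$.
- $W(Y)$ is the sum of $w$ over unordered pairs of entries of the plan $Y$. When a plan is an argument of $w$, we sum over its entries.

Summing the triangle inequality over the pairs of a nonempty vertex set $P$ gives, for every distribution $\mu$,
$$W(P)\le(|P|-1)\,w(P,\mu).\tag{1}$$

Consider a plan $Y$ with $k-r$ entries, where $r\ge1$, and a distribution $\nu$. Put $\rho=\max(r-1,1)$, and define the *gain* and *curvature* at $\nu$ by
$$g_\nu(\mu)=\frac{w(Y,\mu-\nu)+(r-1)\,w(\nu,\mu-\nu)}{\rho},\qquad \kappa_\nu(\mu,\mu')=-w(\mu-\nu,\mu'-\nu).$$
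Both are affine in each argument and vanish when an argument equals $\nu$. We omit the subscript when it is clear.

### Two Basic Lemmas

**Lemma 1.** *For every distribution $\mu$ and $0\le q\le r$,*
$$W(Y\oplus\nu^{r-q}\oplus\mu^q)-W(Y\oplus\nu^r)=q\rho\,g(\mu)-\binom q2\kappa(\mu,\mu).$$

*Proof.* Write each copy of $\mu$ as $\nu+(\mu-\nu)$ and expand. □

We will often use that $\binom q2\le q\rho/2$. The next lemma runs the greedy algorithm from an initial plan. For the empty plan it is the factor-2 theorem of [4].

**Lemma 2.** *Let $Y$ be a plan, $R$ a vertex set, and $J\subseteq R$. Add $|J|$ distinct vertices of $R$ to $Y$, each time choosing one that increases $W$ the most. The result has weight at least $W(Y)+w(Y,J)+\frac12W(J)$.*

*Proof.* We use induction on $|J|$, the empty case being trivial. Let $x$ be the first vertex chosen. Let $u$ be a vertex of $J$ nearest to $x$, with $u=x$ if $x\in J$. Then $w(Y,x)\ge w(Y,u)$, and every $v\in J$ satisfies
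$$w(u,v)\le w(u,x)+w(x,v)\le2w(x,v).$$
The claim follows by applying the induction hypothesis to $Y\oplus x$, $R-x$, and $J-u$. □

## 3 The Algorithm

Fix $0<\varepsilon\le1/2$ and let $b=\lceil k/\varepsilon\rceil$. We first describe a structure TREE$(\Delta)$ for streams of diameter at most $\Delta$. We then remove the need to know $\Delta$.

Let $\eta_0=\varepsilon\Delta$. Every distribution that we construct is a mixture of uniform distributions on sets of $b$ stored vertices. It therefore gives each vertex probability at most $\varepsilon/k$.

### Two Procedures

Each procedure is started with a plan $Y$ and a distribution $\nu$, where $r=k-|Y|>\varepsilon k$, and it examines all later vertices. Since $\rho\ge r/2$ and the diameter is at most $\Delta$,
$$g\le2\Delta/\varepsilon\qquad\text{and}\qquad\kappa\le2\Delta.\tag{2}$$

CLIMB$(Y,\nu)$ keeps a current *version* $\mu$, initially $\nu$. It stores an arriving vertex $v$ if $g_\mu(v)>\eta_0$. Once it has stored $b$ vertices under the current version, it forms their uniform distribution $\xi$ and moves to the version $\mu+\frac\varepsilon2(\xi-\mu)$.

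**Lemma 3.** *CLIMB produces at most $1+4\varepsilon^{-4}$ versions.*

*Proof.* By Lemma 1 and (2), each move increases $W(Y\oplus\mu^r)$ by at least
$$r\rho\left(\varepsilon^2\Delta/2-\varepsilon^2\Delta/4\right)\ge\varepsilon^4k^2\Delta/8.$$
This weight always lies between $0$ and $k^2\Delta/2$. □

The second procedure, SIEVE$(Y,\nu,\eta)$, keeps $\nu$ fixed and has a *tolerance* $0<\eta\le\Delta/\varepsilon$. Its *levels* are the numbers $2^i\eta$ with $i\ge0$. Let $H$ be the least level that is at least $4\Delta/\varepsilon$, so that $H<8\Delta/\varepsilon$.

For each level $\delta$ with $2\eta\le\delta\le H/2$ there is a *bucket*, initially open and empty. A bucket contains a buffer of vertices and a collection of distributions, called *clusters*, each of which has a level.

**Algorithm 1.** SIEVE$(Y,\nu,\eta)$, on the arrival of $v$.

1. If $g(v)\le\eta$, stop. Otherwise go to the bucket with $\delta/2<g(v)\le\delta$.
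2. If the bucket is closed, stop. If it has a cluster $\xi$, of some level $h$, with $\kappa(v,\xi)\ge16h$, stop.
3. Store $v$ and put it in the buffer. If the buffer now has $b$ vertices, make their uniform distribution a cluster of level $H$, and empty the buffer.
4. While the bucket has three unmarked clusters of the same level $h$, mark them and make their average a new cluster of level $h/2$. Close the bucket when a cluster of level $\delta$ is made.

Marked clusters still take part in step 2. Each new cluster $\xi$ of level $h$ produces one further distribution, also said to have level $h$:

- if $h\ge2\delta$, the *proxy* $\nu+(\xi-\nu)/8$;
- if $h=\delta$, the *improver* $\nu+(\xi-\nu)/128$.

**Lemma 4.** *SIEVE produces fewer than $3^i$ proxies and improvers of level $2^i\eta$, and it stores at most $b(H/\eta)^2$ vertices. If it does not store $v$, then one of the following holds when $v$ arrives.*

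*(i) $g(v)\le\eta$.*

*(ii) Some proxy $\mu$ of level $h$ satisfies $g(v)\le h/2$, $\ g(\mu)\ge0$, $\ \kappa(v,\mu)\ge2h$, and $\kappa(\mu,\mu)\le h$.*

*(iii) Some improver $\mu$ of level $h$ satisfies $g(v)\le h$, $\ g(\mu)\ge h/256$, and $\kappa(\mu,\mu)\le h/256$.*

*Proof.* The bucket $\delta=2^j\eta$ closes as soon as it has made $3^{i-j}$ clusters of level $2^i\eta$. Summing over $1\le j\le i$ gives the first bound, and the case $2^i\eta=H$ gives the second.

Every cluster $\xi$ in bucket $\delta$ has $g(\xi)>\delta/2$. We claim that a cluster of level $h$ also has $\kappa(\xi,\xi)\le64h$. For $h=H$ this follows from (2).

Now suppose that three clusters of level $h$ are averaged. They are supported on consecutive groups of buffered vertices, and each was made when the last vertex of its group arrived. Thus every vertex of a later cluster failed the test of step 2 against each earlier cluster. The average therefore has curvature at most
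$$\frac{3\cdot64h+6\cdot16h}{9}=64\cdot\frac h2,$$
which proves the claim.

Stopping in step 1 gives (i). Stopping at a cluster of an open bucket gives (ii), and stopping at a closed bucket gives (iii). In these two cases we use that $\mu=\nu+\lambda(\xi-\nu)$ satisfies $g(\mu)=\lambda g(\xi)$, $\kappa(v,\mu)=\lambda\kappa(v,\xi)$, and $\kappa(\mu,\mu)=\lambda^2\kappa(\xi,\xi)$. □

### The Tree

A *node* of TREE$(\Delta)$ is a pair $(Y,\nu)$, and we write $r=k-|Y|$. Informally, $Y$ contains the substitutes chosen so far, and $\nu$ fills the other $r$ places. The *list* of a node consists of $\nu$ and all versions, proxies, and improvers that its procedures have produced.

The tree stores its first $b$ vertices and then creates the root $(\emptyset,\nu)$, with $\nu$ uniform on them. A node with $r\le\varepsilon k$ is a *leaf* and does nothing. Every other node has a block size $p$ and is of one of three kinds.

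- The **root** has $p=\lceil k/2^{10}\rceil$. It runs CLIMB$(\emptyset,\nu)$, and it starts SIEVE$(\emptyset,\mu,\eta_0)$ for every version $\mu$. Each $\mu$ in its list gives a child $(\mu^p,\mu)$ with tolerance $\eta_0$.
- A **middle node** is a non-root node with $r\ge2^{22}$. It has $p=\lfloor r/2^{22}\rfloor$ and runs SIEVE$(Y,\nu,\eta)$, where $\eta$ is its tolerance. Its children are:
  - $(Y\oplus\nu^p,\nu)$, with tolerance $\eta/16$;
  - $(Y\oplus\mu^p,\nu)$ for each proxy $\mu$ of level $h$, with tolerance $h/16$;
  - $(Y\oplus\nu^p,\mu)$ for each improver $\mu$ of level $h$, with tolerance $h/16$.
- A **final node** is a non-root node with $r<2^{22}$. It has $p=1$ and runs CLIMB$(Y,\nu)$. Each version $\mu$ gives a child $(Y\oplus\mu,\mu)$.

All tolerances are at most $\Delta/\varepsilon$, because $H<8\Delta/\varepsilon$.

A child is created as soon as its parent and its distributions exist. Each arriving vertex is shown to every procedure started before its arrival. If some procedure stores it, it is kept for the life of the tree. Otherwise it is *discarded*.

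### The Complete Algorithm

**Algorithm 2.** ONE-PASS AUGMENT.

1. Keep the set $A$ of the first $k$ vertices. Put each later vertex into a set $B$. Whenever $|B|=k+1$, remove a vertex $x\in B$ that minimizes $w(A,x)$ and *release* it.
2. Keep the set $C$ of the first $k$ released vertices. Let $L$ be the largest distance so far from the first released vertex to any released vertex, initially $0$.
3. On each release, update $L$. Maintain TREE$(\Delta)$ for exactly those $\Delta=2^i$, $i\in\mathbb Z$, with $2L\le\Delta<4L/\varepsilon$, starting and deleting trees as necessary. Then give the released vertex to each tree.

Each tree receives a stream of diameter at most $2L\le\Delta$, as required.

To produce a solution, we use only the tree with the least $\Delta$. Let $R$ be the union of $A$, $B$, $C$, and the vertices stored by this tree. For each node $(Y,\nu)$, all $\mu,\mu'$ in its list, and $0\le s\le r$, we call

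- $Y\oplus\mu^s$ a *partial plan*, and
- $Y\oplus\mu^s\oplus(\mu')^{r-s}$ and $\mu^k$ *full plans*.

Let $Y^*$ be a full plan of maximum weight, and set $\tau=W(Y^*)/N$. In particular,
$$w(\mu,\mu)\le\tau\quad\text{for every }\mu\text{ in any list.}\tag{3}$$
Obtain $Y^*_t$ from $Y^*$ by repeatedly deleting an entry of least total weight to the others, until $t$ entries remain. By averaging, $W(Y_t^*)\ge\tau\binom t2$.

To *complete* a plan $Y$, first extend it to $k$ entries by the greedy rule of Lemma 2, using $R$. Then replace the original entries one at a time, each by the vertex of $R$ not yet in the plan that maximizes $W$. The result is a set of $k$ distinct vertices.

The algorithm completes the following plans and returns the best result:

- the empty plan and $Y^*$;
- $Y_t^*$ and all partial plans of size $t$, for each multiple $t\le k$ of $\lceil\varepsilon k\rceil$.

If there is no tree, or the tree has no root, it completes only the empty plan.

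### Space and Running Time

**Lemma 5.** *ONE-PASS AUGMENT uses $k\varepsilon^{-O(1)}$ space and $kn\varepsilon^{-O(1)}$ time.*

*Proof.* Passing from a middle node to a child multiplies $r$ by at most $1-2^{-23}$. A path from the root therefore contains $O(\log(1/\varepsilon))$ middle nodes, followed by fewer than $2^{22}$ final nodes. Tolerances fall by a factor of at most 16 per step, so each is at least $\varepsilon^{O(1)}\Delta$. By Lemmas 3 and 4, each node has $\varepsilon^{-O(1)}$ list entries and children, and it stores $k\varepsilon^{-O(1)}$ vertices.

To count the nodes, consider a middle node with tolerance $\eta$. It has at most $3^i$ children with tolerance $2^{i-4}\eta$. The tolerances $\eta'$ of its children thus satisfy
$$\sum(\eta/\eta')^2\le\sum_{i\ge0}3^i4^{4-i}=2^{10}.$$
Hence the nodes reached by $m$ middle steps from a given child of the root satisfy $\sum(\eta_0/\eta)^2\le2^{10m}$. Each term is at least $\varepsilon^4$, so there are at most $2^{10m}\varepsilon^{-4}=\varepsilon^{-O(1)}$ such nodes. The root and the final nodes add only a constant number of layers. A tree therefore has $\varepsilon^{-O(1)}$ nodes, and only $O(\log(1/\varepsilon))$ trees exist at once.

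A tree processes a vertex in $k\varepsilon^{-O(1)}$ time, given the values $w(\mu,\mu')$ between its distributions. Computing these values takes $k^2\varepsilon^{-O(1)}$ time over the life of the tree. We charge this to the $b\ge k$ vertices that the tree receives before making its first distribution. Finally, producing the solution takes $k^2\varepsilon^{-O(1)}$ time, since only $\varepsilon^{-O(1)}$ plans are completed. □

## 4 Upper Bound

In this section, $\Delta$, $R$, and $\tau$ belong to the tree that is used for the output. For a plan $Y$ and a vertex set $U$ with $|Y|+|U|=k$, define
$$\Phi(Y,U)=W(Y\oplus U)-\tau\binom{|U|}2.$$
This potential sets aside $\tau$ for each edge that has had neither end replaced. Our main lemma says that this allowance is enough to replace all discarded vertices.

**Lemma 6.** *Let $O$ be a set of $k$ vertices and let $J=O\cap R$. Suppose that $O-J$ is nonempty and consists of vertices that the tree received and discarded. Then some partial plan $Y$ of size $|O-J|$ satisfies*
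$$\Phi(Y,J)\ge W(O)-\tau N-5\varepsilon N\Delta.$$

We first derive the approximation ratio from this lemma.

**Theorem 7.** *ONE-PASS AUGMENT returns a solution with average edge weight at least $(1-192\varepsilon)\,OPT/2$. After rescaling $\varepsilon$, it is a deterministic one-pass $(2+\varepsilon)$-approximation with space $k\varepsilon^{-O(1)}$ and running time $kn\varepsilon^{-O(1)}$.*

*Proof.* If $L=0$, all released vertices are at distance zero from each other. Then $R$ contains an optimal solution, and Lemma 2 applies. Assume from now on that $L>0$.

*The scale.* Let $x$ be a released vertex, and consider $B$ just after its release. Choose $\lfloor k/2\rfloor$ random vertices from $A$ and $\lceil k/2\rceil$ from $B$. This solution has at least $N/2$ edges between the two sets, so $w(A,B)/k^2\le2\,OPT$. By the choice of $x$, we get $w(A,x)/k\le2\,OPT$. Any two released vertices are therefore within $4\,OPT$ of each other, and
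$$\Delta<4L\le16\,OPT.\tag{4}$$

*Adjusting an optimal solution.* Call a vertex *early* if it was released before the tree was started. Early vertices are within $\varepsilon\Delta/2$ of each other. Either all of them lie in $C$, or all $k$ vertices of $C$ are early. In the second case, replace the early vertices of an optimal solution by distinct vertices of $C$. This loses at most $\varepsilon N\Delta$.

Every vertex of the solution outside $R$ was now received and discarded by the tree. Replace fewer than $\varepsilon k$ of these by unused vertices among the tree's first $b$, so that the number $t$ that remain is a multiple of $\lceil\varepsilon k\rceil$. This loses at most $\varepsilon k(k-1)\Delta$. The resulting set $O$ satisfies
$$W(O)\ge N\cdot OPT-3\varepsilon N\Delta.\tag{5}$$
Let $J=O\cap R$ and $j=|J|=k-t$. If $t=0$, completing the empty plan gives weight at least $W(O)/2$, which suffices. So assume that $t>0$.

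*The cost of completion.* When an entry $\mu$ is replaced, the vertices already in the plan have total $\mu$-probability at most $\varepsilon$. Over the support of $\mu$, the total weight to the other entries varies by at most $(k-1)\Delta$. The best replacement thus loses at most $\varepsilon(k-1)\Delta$. A completion therefore falls short of the bound in Lemma 2 by at most $2\varepsilon N\Delta$.

*Two solutions.* Put $e=\frac12W(J)-\tau\binom j2$. Completing the plan $Y$ of Lemma 6 gives a set $T_1$ with
$$W(T_1)\ge\Phi(Y,J)-e-2\varepsilon N\Delta\ge W(O)-\tau N-e-7\varepsilon N\Delta.$$

We claim that the algorithm also finds a set $T_2$ with $W(T_2)\ge\tau N+e-2\varepsilon N\Delta$. If $e\le0$, the completion of $Y^*$ is such a set. If $e>0$, then $j\ge2$, and (1) gives $w(J,\mu)\ge W(J)/(j-1)>\tau j$ for every $\mu$. Hence
$$W(Y_t^*)+w(Y_t^*,J)+\tfrac12W(J)\ge\tau\binom t2+\tau tj+\tau\binom j2+e=\tau N+e,$$
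and we may take the completion of $Y_t^*$.

Adding the two bounds and using (5) gives $W(T_1)+W(T_2)\ge N(OPT-12\varepsilon\Delta)$. The theorem follows from (4) and Lemma 5. □

We prove Lemma 6 by walking down the tree. At a node $(Y,\nu)$ we have a set $U$ with $J\subseteq U\subseteq O$ and $|U|=r$, such that all vertices of $U-J$ arrive after the node is created. We begin at the root with $U=O$.

A *step* at a non-leaf node takes the block $P$ of the first $s=\min(p,|U-J|)$ vertices of $U-J$. It replaces them by $s$ copies of one distribution. We write $q=r-s$. The next lemma bounds the effect of a step when each vertex of the block proposes a distribution and we follow a random proposal.

**Lemma 8.** *For each $v\in P$, let $\mu_v$ be in the list of the node. Let $E$ be the average over $v\in P$ of $\Phi(Y\oplus\mu_v^s,U-P)-\Phi(Y,U)$. Then*
$$E\ge\sum_{v\in P}\Big[w(Y,\mu_v-v)+\tfrac{s-1}2\big(w(\mu_v,\mu_v)+\tau\big)+q\big(\tau-w(v,\mu_v)\big)\Big]-W(P).\tag{6}$$
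*Moreover, with $g$ and $\kappa$ taken at any distribution $\nu$ in the list, $E\ge\sum_{v\in P}\beta(v,\mu_v)$, where*
$$\beta(v,\mu)=\rho\big(g(\mu)-g(v)\big)+q\,\kappa(v,\mu)-\big(q+\tfrac{s-1}2\big)\kappa(\mu,\mu).$$

*Proof.* For a fixed $\mu$, the change in $\Phi$ is
$$s\,w(Y,\mu)-w(Y,P)+\binom s2w(\mu,\mu)-W(P)+s\,w(U-P,\mu)-w(U-P,P)+\tau\left(\binom s2+sq\right).$$
Average this over $\mu=\mu_v$. The triangle inequality gives $w(U-P,\mu_v-v)\ge-q\,w(v,\mu_v)$, and (6) follows.

Next, bound $W(P)$ by $(s-1)w(P,\nu)$, using (1). By (3), we may replace the first $\tau$ in (6) by $w(\nu,\nu)$ and the second by $w(\mu_v,\mu_v)$. With $\mu=\mu_v$, the contribution of $v$ becomes
$$w(Y,\mu-v)+(s-1)\Big(\tfrac{w(\mu,\mu)+w(\nu,\nu)}2-w(v,\nu)\Big)+q\,w(\mu-v,\mu).$$
The expression in the large parentheses equals $w(\mu-v,\nu)-\kappa(\mu,\mu)/2$. Also,
$$w(\mu-v,\mu)=w(\mu-v,\nu)+\kappa(v,\mu)-\kappa(\mu,\mu).\tag{7}$$
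Since $q+s-1=r-1$, the contribution equals $\beta(v,\mu)$. □

We start with the step at the root. Write $D(\mu)=\tau-w(\mu,\mu)$, which is nonnegative by (3). This step earns a surplus proportional to $D(\mu)$, which will pay for all later improvers.

**Lemma 9.** *At the root, some $\mu$ that is in the list when the last vertex of $P$ arrives satisfies*
$$\Phi(\mu^s,O-P)\ge\Phi(\emptyset,O)+\tfrac14s(k-1)D(\mu)-N\eta_0.$$

*Proof.* At the root, $g_\nu(v)=w(v,\nu)-w(\nu,\nu)$. For $v\in P$, choose $\mu_v$ from the list at the arrival of $v$ so as to maximize
$$w(\mu,\mu)-w(v,\mu)+D(\mu)/2+\eta_0,$$
and let $\sigma_v$ be the maximum. Let $\nu_v$ be the current version of CLIMB at that time. Since $v$ was discarded, $\sigma_v\ge D(\nu_v)/2\ge0$.

We bound $W(P)$ in terms of these numbers. Let $u,v\in P$, with $u$ arriving first, and take $g$ and $\kappa$ at $\nu=\nu_u$. Then $g(u)\le\eta_0$. The procedure SIEVE$(\emptyset,\nu,\eta_0)$ saw $v$ and did not store it, so one of the cases of Lemma 4 holds.

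- In case (i), $g(v)\le\eta_0$.
- In case (ii), (7) gives $w(\mu,\mu)-w(v,\mu)\ge-h/2+2h-h=h/2$. Thus $g(v)\le h/2\le\sigma_v$.
- In case (iii), $D(\nu)\ge w(\mu,\mu)-w(\nu,\nu)=2g(\mu)-\kappa(\mu,\mu)\ge h/256$. Thus $g(v)\le h\le512\sigma_u$.

In every case,
$$w(u,v)\le2w(\nu,\nu)+g(u)+g(v)\le2\tau+2\eta_0+512(\sigma_u+\sigma_v).$$
Since $s-1\le(k-1)/1024$, we have $512(s-1)\le q$. Summing over the pairs gives
$$W(P)\le s(s-1)(\tau+\eta_0)+q\sum_{v\in P}\sigma_v.$$

Substitute this into (6), together with $\tau-w(v,\mu_v)=\sigma_v+D(\mu_v)/2-\eta_0$. The terms in $\tau$ and $\sigma_v$ cancel, leaving
$$E\ge\frac{q-s+1}2\sum_{v\in P}D(\mu_v)-s(k-1)\eta_0.$$
Finally, $q-s+1\ge(k-1)/2$ and $s\le k/2$. The claimed inequality therefore holds on average over $\mu=\mu_v$, and hence for some $v$. □

For middle nodes we use a potential that also rewards an improvement of $\nu$:
$$\Theta(Y,\nu,U)=\Phi(Y,U)-\gamma\big(\tau N-W(Y\oplus\nu^{|U|})\big),\qquad\gamma=2^{-11}.$$

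A *move* at a middle node with tolerance $\eta$ is a pair $(\mu',\nu')$ of one of the following forms: $(\nu,\nu)$, or $(\mu,\nu)$ for a proxy $\mu$, or $(\nu,\mu)$ for an improver $\mu$. Its level is $\eta$ in the first case and the level of $\mu$ in the others. If $s=p$, a move of level $h$ leads to the child $(Y\oplus(\mu')^s,\nu')$, whose tolerance is $h/16$.

**Lemma 10.** *At a middle node with tolerance $\eta$, some move $(\mu',\nu')$ of level $h$, available when the last vertex of $P$ arrives, satisfies*
$$\Theta(Y\oplus(\mu')^s,\nu',U-P)\ge\Theta(Y,\nu,U)+2s\rho\,(h/16-\eta).$$

*Proof.* Each $v\in P$ proposes a move according to its case in Lemma 4. For that move, let
$$Z=W(Y\oplus(\mu')^s\oplus(\nu')^q)-W(Y\oplus\nu^r).$$
By Lemma 8 and averaging, it is enough to show that each proposal satisfies
$$s\beta(v,\mu')+\gamma Z\ge s\rho\,(h/8-2\eta).\tag{8}$$

In case (i), the move is $(\nu,\nu)$ and $h=\eta$. Here $\beta\ge-\rho\eta$ and $Z=0$, so (8) holds.

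In case (ii), the move is $(\mu,\nu)$. Since $q\ge7\rho/8$ and $q+(s-1)/2\le\rho$,
$$\beta\ge-\rho h/2+2qh-\rho h\ge\rho h/4.$$
Lemma 1 gives $Z\ge-s\rho h/2$. The left side of (8) is thus at least $s\rho h/8$.

In case (iii), the move is $(\nu,\mu)$. Here $\beta\ge-\rho h$, and Lemma 1 gives $Z\ge q\rho h/512$. Since $q\ge r/2\ge2^{21}s$, we have $\gamma Z\ge2s\rho h$. The left side of (8) is thus at least $s\rho h$. □

*Proof of Lemma 6.* We take steps until $U=J$ or we reach a leaf. A step that leaves $U\ne J$ has $s=p$, so it leads to a child. Each step below uses distributions that exist when the last vertex of $P$ arrives. The child therefore exists before any remaining vertex of $U-J$ arrives, as the walk requires. Let $\Phi_0=\Phi(\emptyset,O)=W(O)-\tau N$.

*The root.* After the step of Lemma 9, we have $\Phi\ge\Phi_0-N\eta_0$. If the walk continues, then $s\ge k/2^{10}$ and so $s(k-1)/4\ge\gamma N$. At the child $(\mu^s,\mu)$ we have $\Theta=\Phi-\gamma ND(\mu)$, and hence also $\Theta\ge\Phi_0-N\eta_0$.

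*Middle nodes.* Let $a_i$ be the value of $s\rho$ in the $i$th middle step, and let $h_i$ be the level of its move. The $a_i$ are nonincreasing. Put $\eta_1=\eta_0$ and $\eta_{i+1}=h_i/16$, so that the $i$th step has tolerance $\eta_i$. By Lemma 10, these steps change $\Theta$ by at least
$$\sum_i2a_i(\eta_{i+1}-\eta_i)\ge-2a_1\eta_0\ge-N\eta_0.$$
The plan in the definition of $\Theta$ is always a full plan, so $\Phi\ge\Theta$. After the middle steps, then, $\Phi\ge\Phi_0-2N\eta_0$.

*Final nodes.* Here $P=\{v\}$. Let $\mu$ be the current version of CLIMB when $v$ arrives. Lemma 8, with $g$ and $\kappa$ taken at $\mu$, shows that replacing $v$ by $\mu$ changes $\Phi$ by at least $-\rho g_\mu(v)\ge-r\eta_0$. The values of $r$ along the walk are distinct and less than $k$, so these steps lose at most $N\eta_0$ in total.

*A leaf.* Replace the at most $\varepsilon k$ vertices of $U-J$ by copies of $\nu$. This decreases $W(Y\oplus U)$ by at most $\varepsilon k(k-1)\Delta=2N\eta_0$, and it does not increase $\binom{|U|}2$.

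The walk ends with a partial plan $Y$, with $U=J$, and with $\Phi(Y,J)\ge\Phi_0-5N\eta_0$. □

## 5 Lower Bound

We now show that the constant 2 cannot be lowered. The proof uses no complexity assumption.

**Theorem 11.** *Let $n\ge2k$ and $0<\varepsilon\le1$. Suppose that a randomized one-pass algorithm holds at most $m$ vertices, and that on every $n$-vertex instance its expected average edge weight is at least $OPT/(2-\varepsilon)$. Then $m\ge\varepsilon^2n/(24k)$.*

*Proof.* Let $\ell=\min(k,\lceil2/\varepsilon\rceil)\le3/\varepsilon$. Divide the stream into $\ell$ phases whose lengths differ by at most one. In phase $i$, mark a uniformly random set of $k_i$ vertices, where the $k_i$ sum to $k$ and differ by at most one. Two marked vertices from different phases are at distance 2. All other pairs are at distance 1.

If $\ell=k$, then $OPT=2$. Otherwise, at most a $1/\ell$ fraction of the marked pairs lie within a phase. In both cases, $OPT\ge2-\varepsilon/2$.

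Fix the random bits of the algorithm, and run it on the instance in which all distances are 1. Let $M_i$ be the set of vertices from phase $i$ that it holds when that phase ends. The probability that some $M_i$ contains a marked vertex is at most $mk/\lfloor n/\ell\rfloor\le2mk\ell/n$.

Suppose that none does. In that run, any two vertices from different phases that are held together include an unmarked one. By induction on the evaluations, the run on the marked instance is identical, and its output has average weight 1. It follows that
$$1+\frac{2mk\ell}n\ge\frac{2-\varepsilon/2}{2-\varepsilon}\ge1+\frac\varepsilon4,$$
which gives the bound. □

## 6 Matroid Constraints

Suppose now that the solution must be a base of a matroid of rank $k\ge2$, and that independence can be tested on held vertices. Offline, the ratio 2 is still achievable [6]. In one pass the threshold changes.

**Theorem 12.** *Let $0<\varepsilon\le1$.*

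*(a) There is a deterministic one-pass $(3+\varepsilon)$-approximation for all matroids of rank $k$ that holds $(k/\varepsilon)^{O(k)}$ vertices.*

*(b) Every randomized one-pass $(3-\varepsilon)$-approximation holds at least $\varepsilon(n-k+1)/6$ vertices, even for partition matroids with two classes.*

*Proof.* (a) We ignore loops. The *running basis* of a stream keeps each vertex that is independent of those kept before it. It always spans the vertices seen so far.

Let $\theta=\varepsilon/k^2$. Assume first that we know a bound $\Delta$ on the diameter, and put $\eta=\theta\Delta$. We build a tree of independent sets with root $\emptyset$.

A node $T$ with $|T|<k$ classifies each later vertex $v$ by $\lfloor w(T,v)/\eta\rfloor$ and keeps a running basis of each class. For every vertex $a$ in such a basis, it divides the vertices of that class, from $a$ onward, into subclasses according to $\lfloor w(a,v)/\eta\rfloor$. It keeps a running basis of each subclass as well. Every kept vertex $x$ for which $T+x$ is independent gives a child $T+x$. The tree has $(k/\varepsilon)^{O(k)}$ nodes, and we return its best base.

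Fix a base $O$. We walk down the tree from $T=\emptyset$ and $U=O$. Throughout, $T\cup U$ is a base, and the vertices of $U$ arrive after $T$ is created. We track
$$\Psi=W(T)+w(T,U)+\tfrac13W(U).$$

Let $u$ be the first vertex of $U$, and let $F$ be the span of $T\cup(U-u)$. Since $u\notin F$, the running basis of the class of $u$ contains some $a\notin F$ just after $u$ is processed. For the same reason, the running basis of the subclass of $u$ with respect to $a$ contains some $f\notin F$. We may thus delete $u$ from $U$ and move to either $T+a$ or $T+f$.

Both $w(T,a)$ and $w(T,f)$ are at least $w(T,u)-\eta$. For every vertex $v$,
$$w(u,v)\le w(u,a)+w(a,v)\le w(f,a)+\eta+w(a,v)\le2w(a,v)+w(f,v)+\eta.$$
Choosing $a$ with probability $2/3$ and $f$ with probability $1/3$ therefore decreases $\Psi$ by at most $k\eta$ in expectation. After $k$ steps, some base in the tree has weight at least $W(O)/3-\varepsilon\Delta$.

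To remove the assumption on $\Delta$, let $L$ be the largest distance seen from the first vertex. Keep a running basis of the whole stream. Maintain a tree for each power of two $\Delta$ with $2L\le\Delta<4L/\theta$, and begin each new tree by giving it the running basis of the earlier vertices.

If $L=0$, every base is optimal. Otherwise consider the tree with the least $\Delta$ at the end. The vertices that precede it are within $\theta\Delta/2$ of each other. An optimal base, of weight $W^*$, can exchange those vertices for members of their running basis at a loss of at most $N\theta\Delta\le\varepsilon\Delta$.

Finally, any two vertices are independent, or else both are independent of a common third vertex. Thus $L\le2W^*$ and $\Delta<8W^*$. The output has weight at least $(1/3-O(\varepsilon))W^*$, and we rescale $\varepsilon$.

(b) The first class has $n-k+1$ vertices at mutual distance 2, and a base contains one of them. The second class arrives afterward. It has $k-1$ vertices at mutual distance 0, and a base contains all of them. These vertices are at distance 3 from one uniformly random vertex $x$ of the first class and at distance 1 from the rest of that class. The triangle inequality holds.

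The algorithm learns nothing about $x$ while the first class arrives. If it holds at most $m$ vertices, it retains $x$ with probability at most $m/(n-k+1)$. The optimal weight is $3(k-1)$, and every base without $x$ has weight $k-1$. Hence
$$1+\frac{2m}{n-k+1}\ge\frac3{3-\varepsilon}\ge1+\frac\varepsilon3.\qquad\square$$

## 7 Discussion

For fixed $\varepsilon$, one pass and $O(k)$ memory suffice to match the running time of the greedy algorithm and to come within $\varepsilon$ of its ratio. The same holds when the objective also includes a nonnegative score $c(v)$ for each chosen vertex. Following [13], one adds $(c(u)+c(v))/(k-1)$ to the weight of each edge $\{u,v\}$.

The exponent of $1/\varepsilon$ in Lemma 5 is of the order of $10^8$, so the algorithm as stated is not practical. It would be valuable to reach the same ratio with $O(k/\varepsilon)$ stored vertices. We also leave open whether the ratio $3+\varepsilon$ for matroids is possible with memory polynomial in $k$. A third question is the best one-pass ratio for high-dimensional Hamming distances, where a polynomial-time approximation scheme is known offline [9].
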